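\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nys}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sc}{Sc}

\title{Nystr\"om Selection for Inverse SDD Matrices:\\
Under Small-Set Expansion, the Optimal Gain Ratio Is $1/2$\\
When Hitting Probabilities Are at Most $1/2$}
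\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K=(L+\gamma I)^{-1}$, with $L$ symmetric diagonally dominant (SDD) and
$\gamma>0$. We ask what fraction of the best $k$-column reduction in
nuclear-norm Nystr\"om error can be obtained in polynomial time. If $L$ is an
$M$-matrix, greedy selection obtains $1-1/e$. Colbrook showed that the
diminishing-returns inequality behind this bound fails for SDD matrices. We
show that no other algorithm restores the bound: under the Small-Set Expansion
Hypothesis, every fixed ratio above $1/2$ is NP-hard. A semidefinite relaxation
with determinantal rounding attains $1/2-\eps$ whenever the random walk
associated with $L+\gamma I$ has hitting probabilities at most $1/2$. This
class contains our hard instances, so its threshold is exactly $1/2$. Under the
same hypothesis, the threshold for traces with positive semidefinite weights is
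exactly $1/(1+\rho)$ when absolute off-diagonal row sums are at most
$\rho\leq(\sqrt5-1)/2$ times the diagonal. For unrestricted SDD matrices we
attain $0.43$, and the gap to $1/2$ remains open.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $L\in\R^{n\times n}$ be symmetric diagonally dominant (SDD), so that
$l_{ii}\geq\sum_{j\neq i}|l_{ij}|$, and put
\[
  M=L+\gamma I,\qquad K=M^{-1},\qquad \gamma>0.
\]
A set of columns $S\subseteq[n]$ determines the Nystr\"om approximation
$\Nys_S(K)=K_{:,S}K_{S,S}^{-1}K_{S,:}$. For a weight matrix $W\succeq0$ and a
budget $k$, define
\begin{equation}
  \G_W(S)=\tr\bigl(W\Nys_S(K)\bigr),\qquad
  \OPT_k=\max_{|S|\leq k}\G_W(S).
  \label{eq:gain}
\end{equation}
The principal case is $W=I$, where
$\G_I(S)=\|K\|_*-\|K-\Nys_S(K)\|_*$ is the reduction in nuclear-norm error. If
$X$ is Gaussian with precision $M$ and $W=ww^{\T}$, then $\G_W(S)$ is the
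variance of $w^{\T}X$ explained by $X_S$. An algorithm has \emph{ratio}
$\alpha$ if it always returns at most $k$ columns with gain at least
$\alpha\,\OPT_k$. All inputs are rational.

When $L$ has no positive off-diagonal entries (the SDDM case), $\G_I$ is
submodular and greedy selection has ratio $1-1/e$ \cite{FG,MS,NWF}. Answering
Problem~4.6 of \cite{Amsel}, Colbrook \cite{Colbrook} showed that submodularity
fails for SDD matrices, already in dimension three, and asked what quantitative
statement survives. His example defeats one argument for one algorithm. We
study the limit for all polynomial-time algorithms.

Two parameters enter the answer. Consider the walk on $[n]$ that moves from $i$
to $j\neq i$ with probability $|m_{ij}|/m_{ii}$ and otherwise dies. Set
\begin{equation}
  \rho=\max_i\sum_{j\neq i}\frac{|m_{ij}|}{m_{ii}},\qquad
  \eta=\max_{i\neq j}\,\Pr(\text{the walk started at $j$ visits $i$}).
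  \label{eq:parameters}
\end{equation}
Neither depends on the signs in $M$, and $\eta\leq\rho<1$. A bound on $\eta$
does not require a dominance margin. For example, every signing of the
Dirichlet Laplacian of a finite subset of $\mathbb{Z}^3$ has $\eta<0.35$ for all
$\gamma>0$, by comparison with P\'olya's return probability \cite{DS}.

Our lower bounds assume the Small-Set Expansion Hypothesis (SSEH) of
Raghavendra and Steurer \cite{RS}, stated as Hypothesis~\ref{hyp:sse} below.
The algorithms are unconditional and deterministic.

\begin{theorem}[Limits of polynomial-time selection]
\label{thm:main}
Fix $\eps>0$, and consider problem \eqref{eq:gain} with $L$ SDD.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item There is a polynomial-time algorithm that, for every $W\succeq0$, has
  ratio
  \[
    \min\left\{\frac1{1+\rho},\;1-\rho\eta\right\}-\eps.
  \]
  \item Assume SSEH, and fix $\eta_0>0$ and $\rho_0\in(0,1)$. For $W=I$, it is
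  NP-hard to achieve ratio $1/2+\eps$, even if $L$ is strictly SDD, $\gamma=1$,
  and $\eta\leq\eta_0$. For $W$ of rank one, it is NP-hard to achieve ratio
  $1/(1+\rho_0)+\eps$, even if $\rho\leq\rho_0$ and $\eta\leq\eta_0$.
  \item There is a polynomial-time algorithm with ratio $0.43$ for every SDD
  matrix $L$, every $\gamma>0$, and every $W\succeq0$.
\end{enumerate}
\end{theorem}

The minimum in part (a) equals $1/(1+\rho)$ whenever $\eta(1+\rho)\leq1$. This
holds if $\eta\leq1/2$, and also if $\rho\leq(\sqrt5-1)/2$. Parts (a) and (b)
therefore meet.

\begin{corollary}[Approximation thresholds]
\label{cor:thresholds}
Assume SSEH and $\mathrm{P}\neq\mathrm{NP}$. The supremum of the ratios
achievable in polynomial time is
\begin{enumerate}[label=\textup{(\roman*)}]
  \item exactly $1/2$ for $W=I$ on the class $\eta\leq1/2$;
  \item exactly $1/(1+\rho_0)$ for general $W\succeq0$ on the class
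  $\rho\leq\rho_0$, provided that $0<\rho_0\leq(\sqrt5-1)/2$;
  \item between $0.43$ and $1/2$ on the whole SDD class, both for $W=I$ and for
  general $W\succeq0$.
\end{enumerate}
\end{corollary}

The closest earlier guarantee is due to Jain, Seth, and Tomar
\cite[Theorem~2.3]{JST}. For diagonal $W$, they prove that the submodularity
ratio is at least $1-\rho$ and that this constant is sharp. Greedy selection
therefore has ratio $1-e^{-(1-\rho)}$, a bound that tends to zero as
$\rho\to1$. Part (a) improves this ratio for every $\rho$; at $\rho=1/2$ it
replaces $0.393\ldots$ by $2/3-\eps$. Kelner, Koehler, Meka, and Moitra
\cite{KKMM} had given SDD examples with a single target and vanishing
submodularity ratio. Exact optimisation is NP-hard already for Gaussian free
fields \cite{MS}. None of these results excludes a ratio of $1-1/e$ by some
other method.

Several of our tools are known. The expected Nystr\"om approximation under
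determinantal sampling is computed in \cite{DKM}, and convex relaxations of
experimental design are rounded by determinantal sampling in \cite{DLM,NST}.
Convex hulls of principal inverses are studied in \cite{WAGK}. Small-set
expansion is used to prove hardness of sparse principal component analysis in
\cite{CPR}. The use of many auxiliary coordinates to emphasise one direction in
an unweighted trace appears in \cite{JST}, and greedy selection against a
time-dependent objective appears in \cite{HFWK}. To our knowledge, the exact
thresholds in Corollary~\ref{cor:thresholds} are new. The step that makes them
exact is Proposition~\ref{prop:cost}. It converts a pairwise relaxation into a
sampling scheme at a cost factor equal to the one in the lower bound.

Section~\ref{sec:reduction} reduces column selection to a continuous design
problem. Section~\ref{sec:relaxation} constructs the designs for part (a).
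Section~\ref{sec:obstruction} builds the hard instances,
Section~\ref{sec:general} proves part (c), and Section~\ref{sec:discussion}
describes what remains open.

\section{The determinantal reduction}
\label{sec:reduction}

We begin with three standard facts. First, $K-\Nys_S(K)$ is the principal
inverse $M[S^{\mathsf c}]^{-1}$, padded with zeros
\cite[Theorem~2.1]{Colbrook}. Second, for $A\succ0$, let $\Sc(A,S)$ be the Schur
complement $((A^{-1})_{S,S})^{-1}$, padded with zeros. Then
\begin{equation}
  g^{\T}\Sc(A,S)g=\min\{x^{\T}Ax:x_S=g_S\},\qquad
  \Nys_S(K)=K\Sc(M,S)K.
  \label{eq:variational}
\end{equation}
Third, if the columns of $B$ are independent and supported in $S$, then
\begin{equation}
  v(B):=\tr\bigl(WKB(B^{\T}KB)^{-1}B^{\T}K\bigr)\leq\G_W(S).
  \label{eq:span}
\end{equation}
Indeed, the two sides are traces of $K^{1/2}WK^{1/2}$ against the orthogonal
projections onto the nested ranges of $K^{1/2}B$ and $(K^{1/2})_{:,S}$.

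Let $\mathcal B$ consist of the vectors $e_i$ and $e_i\pm e_j$ for $i<j$. The
next lemma is an application of the trace identity behind Foster's theorem on
effective resistances.

\begin{lemma}
\label{lem:foster}
Let $A\succ0$ be SDD and let $H\succeq0$. Then
\[
  \tr\bigl(H\Sc(A,S)\bigr)\leq
  |S|\max_{b\in\mathcal B}\frac{b^{\T}Hb}{b^{\T}A^{-1}b}.
\]
In particular, $\G_W(S)\leq|S|\,\OPT_2$.
\end{lemma}

\begin{proof}
Schur complements of positive definite SDD matrices are SDD \cite{CM}. Hence
$\Sc(A,S)=\sum_{b\in\mathcal B}y_bbb^{\T}$ with $y_b\geq0$. The first claim
follows from
$\sum_by_b\,b^{\T}A^{-1}b=\tr(A^{-1}\Sc(A,S))=|S|$. For the second, take $A=M$
and $H=KWK$, and use \eqref{eq:variational} and \eqref{eq:span}.
\end{proof}

A \emph{design} is a finite list of rational weights $z_a\geq0$ and rational
vectors $b_a$, where $b_a$ has $\pi_a\in\{1,2\}$ nonzero entries. With
$Z=\sum_az_ab_ab_a^{\T}$ and $R=(M+Z)^{-1}$, we define
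\begin{equation}
  \text{value}=\tr\bigl(W(K-R)\bigr),\qquad
  \text{cost}=\sum_a\pi_az_a\,b_a^{\T}Rb_a.
  \label{eq:design}
\end{equation}

\begin{theorem}[Rounding a design]
\label{thm:rounding}
Let $0<\eps<1$, and suppose that $k\geq2/\eps$ and $ke^{-\eps^2k/4}\leq\eps$.
Given a design of value $V$ and cost at most $(1-\eps)k$, one can find in
polynomial time a set $S$ with $|S|\leq k$ and $\G_W(S)\geq V-\eps\,\OPT_k$.
\end{theorem}

\begin{proof}
We sample from the design, penalise samples that exceed the budget, and then
remove the randomness. For a set $J$ of design indices, let $B_J$ have columns
$b_a$, $a\in J$. The Cauchy--Binet formula gives
\begin{equation}
  \det(I+KZ)=\sum_J\det(B_J^{\T}KB_J)\prod_{a\in J}z_a.
  \label{eq:binet}
\end{equation}
Choose $J$ with probability proportional to its term. Replace $K$ by $K+tKWK$
in \eqref{eq:binet} and take the logarithmic derivative at $t=0$. Terms with
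dependent columns vanish identically, so
\begin{equation}
  \Ex\,v(B_J)=\tr\bigl((I+KZ)^{-1}KWKZ\bigr)=\tr(WKZR)=V,
  \label{eq:mean}
\end{equation}
where $v(B_\emptyset)=0$. Let $S_J$ be the union of the supports of the chosen
vectors, and put $c(J)=\sum_{a\in J}\pi_a\geq|S_J|$. By \eqref{eq:span} and
Lemma~\ref{lem:foster},
\begin{equation}
  v(B_J)\leq\G_W(S_J)\leq c(J)\,\OPT_2.
  \label{eq:linear}
\end{equation}

Set $\theta=\eps/2$ and $Z_\theta=\sum_a(1+\theta)^{\pi_a}z_ab_ab_a^{\T}$. Since
$(1+\theta)^{\pi_a}-1\leq\pi_a(\theta+\theta^2/2)$, equation \eqref{eq:binet}
gives
\[
  \Ex(1+\theta)^{c(J)}
  =\frac{\det(M+Z_\theta)}{\det(M+Z)}
  \leq e^{\tr(R(Z_\theta-Z))}
  \leq e^{(\theta+\theta^2/2)(1-\eps)k}.
\]
Using $\log(1+\theta)\geq\theta-\theta^2/2$, we obtain
$\Ex(1+\theta)^{c(J)-k}\leq e^{-\eps^2k/4}$. As $\OPT_2\leq\OPT_k$, the score
\[
  v(B_J)-k(1+\theta)^{c(J)-k}\,\OPT_2
\]
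has mean at least $V-\eps\,\OPT_k$. If $c(J)>k$, then $k\theta\geq1$ and
Bernoulli's inequality give $k(1+\theta)^{c(J)-k}\geq c(J)$, so the score is
nonpositive by \eqref{eq:linear}. It therefore suffices to find $J$ with score
at least the mean. We return $S_J$ if that score is positive, and $\emptyset$
otherwise.

Such a $J$ is found by the method of conditional expectations. The quantity
$\OPT_2$ is computed by enumeration. By \eqref{eq:binet} and \eqref{eq:mean},
the sums required are $\det(I+KZ)$, $\det(I+KZ_\theta)$, and
$\det(I+KZ)\tr(W(K-R))$. These are multiaffine polynomials in $z$ that can be
evaluated exactly. To condition on $J\cap J_0=\emptyset$ and $J_1\subseteq J$,
set $z_a=0$ on $J_0$, multiply $z_a$ by a variable $t$ on $J_1$, and extract the
coefficient of $t^{|J_1|}$ by interpolation.
\end{proof}

For fixed $\eps$, the conditions on $k$ fail for only finitely many values. In
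those cases exhaustive search takes polynomial time. In
Sections~\ref{sec:relaxation} and \ref{sec:general} we may thus assume that the
conditions hold, and also that $W\neq0$.

\section{A pairwise relaxation}
\label{sec:relaxation}

Put
\[
  \kappa=\max\left\{1+\rho,\frac1{1-\rho\eta}\right\},\qquad
  \tau=\frac{1-\eps}{\kappa}.
\]
Our variable is a symmetric matrix $U$. Its entry $u_{ij}$ represents the
probability that neither $i$ nor $j$ is selected. Writing $q_i=u_{ii}$ and
$p_i=1-q_i$, we impose the linear constraints
\begin{equation}
  0\leq p_i\leq\tau,\qquad \sum_ip_i\leq\tau k,\qquad
  \max\{0,q_i+q_j-1\}\leq u_{ij}\leq\min\{q_i,q_j\}.
  \label{eq:polytope}
\end{equation}
With $\circ$ denoting the entrywise product, define
\[
  D=\diag(q),\qquad A=M\circ U,\qquad
  V(U)=\tr\bigl(W(K-DA^{-1}D)\bigr).
\]
Row $i$ of $A$ has dominance margin at least $q_i\gamma$, so
$A\succeq(1-\tau)\gamma I$. Moreover, $X\succeq DA^{-1}D$ is equivalent to
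\begin{equation}
  \begin{bmatrix}X&D\\D&A\end{bmatrix}\succeq0,
  \label{eq:lmi}
\end{equation}
which is a linear matrix inequality in $(X,U)$. Hence $V$ is concave, and
maximising it over \eqref{eq:polytope} is a semidefinite program.

\begin{lemma}
\label{lem:feasible}
Some $U$ satisfying \eqref{eq:polytope} has $V(U)\geq\tau\,\OPT_k$.
\end{lemma}

\begin{proof}
For any $S$, the pair $U=\one_{S^{\mathsf c}}\one_{S^{\mathsf c}}^{\T}$,
$X=K-\Nys_S(K)$ satisfies \eqref{eq:lmi}. Indeed, the nonzero part of the block
matrix is
\[
  \begin{bmatrix}M[S^{\mathsf c}]^{-1}&I\\I&M[S^{\mathsf c}]\end{bmatrix}.
\]
Average this pair for an optimal $S$, with weight $\tau$, and for the empty set,
with weight $1-\tau$. The average satisfies \eqref{eq:polytope} and
\eqref{eq:lmi}, so $DA^{-1}D\preceq K-\tau\Nys_S(K)$.
\end{proof}

Hitting probabilities enter only through the following estimate.

\begin{lemma}
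\label{lem:hitting}
If $U$ satisfies \eqref{eq:polytope} and $H=A^{-1}$, then
$|H_{ij}|\leq\eta H_{ii}$ for all $j\neq i$.
\end{lemma}

\begin{proof}
The vector $h=He_i/H_{ii}$ has $h_i=1$ and
$h_j=-\sum_{l\neq j}(a_{jl}/a_{jj})h_l$ for $j\neq i$. By \eqref{eq:polytope},
$|a_{jl}|/a_{jj}\leq|m_{jl}|/m_{jj}$. Since $\rho<1$, iteration expresses $h_j$
as an absolutely convergent sum over walks from $j$ that stop on first reaching
$i$. Each term is bounded in modulus by the probability of the same walk in
\eqref{eq:parameters}.
\end{proof}

\begin{proposition}[Cost of a relaxed solution]
\label{prop:cost}
From any rational $U$ satisfying \eqref{eq:polytope}, one can construct in
polynomial time a design of value at least $V(U)$ and cost at most
$\kappa\sum_ip_i$.
\end{proposition}

\begin{proof}
We first construct the design and then bound its cost one row at a time. Let
$C=U-qq^{\T}$, so that $c_{ii}=p_iq_i$. If $p_i=0$, then row $i$ of $C$ vanishes
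by \eqref{eq:polytope}. If $p_i>0$ and $j\neq i$, then
\begin{equation}
  c_{ij}=p_iq_i(x_{ij}-y_{ij}),\qquad
  x_{ij}=\frac{u_{ij}}{q_i}\in[0,1],\qquad
  y_{ij}=\frac{q_j-u_{ij}}{p_i}\in[0,1].
  \label{eq:xy}
\end{equation}
Thus $|c_{ij}|\leq c_{ii}$, and $M\circ C$ is SDD. With
$s_{ij}=\sign(m_{ij}c_{ij})$, we have
\begin{equation}
  M\circ C=\sum_id_ie_ie_i^{\T}
  +\sum_{i<j}|m_{ij}c_{ij}|(e_i+s_{ij}e_j)(e_i+s_{ij}e_j)^{\T},
  \label{eq:decomposition}
\end{equation}
where $d_i=m_{ii}c_{ii}-\sum_{j\neq i}|m_{ij}c_{ij}|\geq0$.

Let $H=A^{-1}$. Whenever $m_{ij}c_{ij}H_{ij}>0$, replace the $(i,j)$ term of
\eqref{eq:decomposition} by the two single-coordinate terms
$2|m_{ij}c_{ij}|(e_ie_i^{\T}+e_je_j^{\T})$. This increases the sum in the
positive semidefinite order. Now multiply every vector by $D^{-1}$. The result
is a design whose matrix satisfies
\[
  M+Z\succeq M+D^{-1}(M\circ C)D^{-1}=D^{-1}AD^{-1}.
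\]
Hence $R\preceq DHD$, and the value is at least $V(U)$.

The same inequality gives $(D^{-1}b)^{\T}R(D^{-1}b)\leq b^{\T}Hb$. Whether or not
it was replaced, the $(i,j)$ term therefore costs at most
\[
  2|m_{ij}c_{ij}|(H_{ii}+H_{jj})+4\min\{m_{ij}c_{ij}H_{ij},0\}.
\]
Adding $\sum_id_iH_{ii}$, we bound the total cost by $\sum_i\beta_i$, where
\[
  \beta_i=m_{ii}c_{ii}H_{ii}
  +\sum_{j\neq i}\Bigl(|m_{ij}c_{ij}|H_{ii}+2\min\{m_{ij}c_{ij}H_{ij},0\}\Bigr).
\]

It remains to show that $\beta_i\leq\kappa p_i$. This is clear if $p_i=0$.
Otherwise, drop the index $i$ from $x_{ij},y_{ij}$ and set
\[
  P_j=\frac{|m_{ij}|}{m_{ii}},\qquad
  h_j=-\sign(m_{ij})\frac{H_{ij}}{H_{ii}},\qquad j\neq i.
\]
Then $\sum_jP_j\leq\rho$, and $|h_j|\leq\eta$ by Lemma~\ref{lem:hitting}. The
identity $(AH)_{ii}=1$ reads
\[
  m_{ii}q_iH_{ii}\Bigl(1-\sum_jP_jx_jh_j\Bigr)=1.
\]
Combining this with \eqref{eq:xy}, and writing $t_+=\max\{t,0\}$, gives
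\[
  \frac{\beta_i}{p_i}
  =\frac{1+\sum_jP_j\bigl(|x_j-y_j|-2((x_j-y_j)h_j)_+\bigr)}
        {1-\sum_jP_jx_jh_j}.
\]
The denominator is positive. Thus $\beta_i\leq\kappa p_i$ is equivalent to
\begin{equation}
  \sum_jP_j\,\psi(x_j,y_j,h_j)\leq\kappa-1,\qquad
  \psi(x,y,h)=|x-y|-2((x-y)h)_++\kappa xh.
  \label{eq:psi}
\end{equation}
For fixed $h$, the function $\psi$ is linear on each of the triangles $x\leq y$
and $x\geq y$ of the unit square. Its maximum is therefore at a corner. For
$|h|\leq\eta<1$,
\begin{align*}
  \psi(0,0,h)&=0, & \psi(0,1,h)&=1-2(-h)_+\leq1,\\
  \psi(1,1,h)&=\kappa h\leq\kappa\eta, &
  \psi(1,0,h)&=1-2h_++\kappa h\leq\max\{1,\kappa-1\}.
\end{align*}
The sum in \eqref{eq:psi} is at most $\rho\max\{1,\kappa\eta,\kappa-1\}$. This is
at most $\kappa-1$, because $\kappa\geq1+\rho$, $\kappa(1-\rho\eta)\geq1$, and
$\rho<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
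The function $V$ is concave on an explicit rational polytope, and the bound
$A\succeq(1-\tau)\gamma I$ controls its gradient there. The ellipsoid method
\cite{GLS} finds, in polynomial time, a rational feasible $U$ within
$\eps\,\OPT_1$ of the maximum. By Lemma~\ref{lem:feasible},
$V(U)\geq(\tau-\eps)\OPT_k$. Proposition~\ref{prop:cost} gives a design of at
least this value and of cost at most $\kappa\tau k=(1-\eps)k$.
Theorem~\ref{thm:rounding} then gives ratio $1/\kappa-3\eps$. Replace $\eps$ by
$\eps/3$.
\end{proof}

\section{A factor-two obstruction}
\label{sec:obstruction}

We now show that the factor $1+\rho$ cannot be avoided. In the construction, a
column whose neighbours are also selected is worth $1+\rho$ times as much as an
isolated one. To collect this extra gain, an algorithm must find a small set
with few outgoing edges.

\begin{hypothesis}[Small-Set Expansion \cite{RS}]
\label{hyp:sse}
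For every $\xi>0$ there is $\delta>0$ for which the following is NP-hard. Given
the normalised adjacency matrix $A_0$ of a regular graph on $\nu$ vertices, with
$s=\delta\nu$, distinguish between the cases
\begin{description}
  \item[Yes:] some set $U$ of size $s$ has $\one_U^{\T}A_0\one_U\geq(1-\xi)s$;
  \item[No:] every set $U$ of size $s$ has $\one_U^{\T}A_0\one_U\leq\xi s$.
\end{description}
\end{hypothesis}

We may assume $s\geq2$, since otherwise the graph has bounded size. Fix a
rational $r\in(0,1)$ and an integer $d\geq1$. Take the bipartite double cover of
the graph and replace each vertex by $d$ copies:
\[
  P=\begin{bmatrix}0&A_0\\A_0&0\end{bmatrix}\otimes\frac{\one_d\one_d^{\T}}d,
  \qquad Q=I-rP,\qquad m=2d\nu,\qquad k=2ds.
\]
The $m\times m$ matrix $P$ is symmetric and stochastic, has zero diagonal, and
has entries at most $1/d$. Let $f\in\{-1,1\}^m$ record the two sides, so that
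$Qf=(1+r)f$. Define
\[
  F(S)=\min\{x^{\T}Qx:x_S=f_S\}.
\]
By \eqref{eq:variational}, $F=\G_W$ for $M=Q$ and $W=(1+r)^2ff^{\T}$.

\begin{lemma}[The gap]
\label{lem:gap}
In the Yes case, some $S$ of size $k$ has $F(S)\geq(1+r-2\xi)k$. In the No case,
every $S$ of size at most $k$ has $F(S)\leq(1+28\xi)k$.
\end{lemma}

\begin{proof}
In the Yes case, let $S$ contain all $2d$ copies of each vertex of $U$. Then
$\one_S^{\T}P\one_S\geq(1-\xi)k$. If $x_S=f_S$, then
\[
  x^{\T}Qx=(1-r)\|x\|^2+\frac r2\sum_{i,j}P_{ij}(x_i-x_j)^2
  \geq(1-r)k+2r(1-\xi)k.
\]

In the No case, the vector $x=f\circ\one_S$ gives
\[
  F(S)\leq k+\one_S^{\T}P\one_S=k+2d\,\phi^{\T}A_0\chi.
\]
Here $\phi,\chi\in[0,1]^\nu$ record the fractions of copies selected on the two
sides, and each has sum at most $2s$. Under these constraints the bilinear form
is maximised by two indicator vectors. Taking the union of their supports, and
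enlarging it if necessary, gives
$\phi^{\T}A_0\chi\leq\one_U^{\T}A_0\one_U$ for some $U$ with $s\leq|U|\leq4s$. A
uniformly random $s$-subset of $U$ contains any one or two given vertices of $U$
with probability at least $s(s-1)/(4s(4s-1))\geq1/28$. Hence
$\one_U^{\T}A_0\one_U\leq28\xi s$.
\end{proof}

To pass to the nuclear norm, we attach a large cluster of noisy coordinates. Its
common component carries almost all of the achievable gain, but no small part of
the cluster reveals that component. Put
\[
  \theta=\frac{1-r}2,\qquad \ell=m^3,\qquad N=\ell^2,
\]
and, with $\one\in\R^N$, define
\begin{equation}
  M=\begin{bmatrix}
    Q+\dfrac{\theta}{2m}ff^{\T} & -\dfrac\theta Nf\one^{\T}\\[3mm]
    -\dfrac\theta N\one f^{\T} &
    \dfrac1\ell\Bigl(I-\dfrac{\one\one^{\T}}N\Bigr)
      +\dfrac{2\theta m}{N^2}\one\one^{\T}
  \end{bmatrix}.
  \label{eq:hard}
\end{equation}
Every edge of $P$ forms a triangle with signs $(+,-,-)$ with every cluster
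vertex. This is the sign pattern of the three-dimensional example in
\cite{Colbrook}.

\begin{proposition}[Removing the weights]
\label{prop:unweighted}
Suppose $d\geq1/\theta$. The matrix \eqref{eq:hard} is strictly SDD and has
$\eta\leq10/(\theta d)$. For every $T\subseteq[m+N]$ with $|T|\leq k$,
\begin{equation}
  0\leq\frac{4m^2(1+r)^2}{N}\,\G_I(T)-F(T\cap[m])\leq\frac{64k}{m}.
  \label{eq:transfer}
\end{equation}
\end{proposition}

\begin{proof}
We check dominance, then the gain, and finally the hitting probabilities. Each
row of the first block has dominance margin at least $1-r-3\theta/2=\theta/2$.
Since $\ell\geq2\theta m$, the off-diagonal entries of the lower-right block are
nonpositive, and its row sums are $2\theta m/N$. Each cluster row therefore has
margin $\theta m/N$.

With $\bar y=\one^{\T}y/N$, the quadratic form of $M$ at $(x,y)$ is
\[
  x^{\T}Qx+2\theta m\Bigl(\bar y-\frac{f^{\T}x}{2m}\Bigr)^2
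  +\frac1\ell\|y-\bar y\one\|^2.
\]
A centred Gaussian vector $(X,Y)$ with precision $M$ can thus be written as
\[
  X\sim N(0,Q^{-1}),\qquad
  Y_c=\sigma+\zeta_c\quad(1\leq c\leq N),\qquad
  \sigma=\frac{f^{\T}X}{2m}+\zeta_0.
\]
Here $X,\zeta_0,\ldots,\zeta_N$ are independent,
$\Var\zeta_0=1/(2\theta m)-1/\ell$, and $\Var\zeta_c=\ell$ for $c\geq1$. In
particular, $\Var\sigma\leq1/(4m)+1/(2\theta m)\leq1$.

The gain $\G_I(T)$ is the sum, over all coordinates, of the variance explained
by the coordinates in $T$. Let $g(T)$ be the explained variance of $\sigma$, and
put $S=T\cap[m]$. An unselected $Y_c$ contributes $g(T)$, and a selected one
contributes $\ell+\Var\sigma$. The coordinates of $X$ contribute at most
$\tr Q^{-1}\leq m/(1-r)\leq\ell$. Hence
\[
  0\leq\G_I(T)-Ng(T)\leq3k\ell.
\]
Given $X_S$, the variable $\sigma$ has some variance $a\leq1$. Observing
$j\leq k$ cluster coordinates reduces it by $ja^2/(ja+\ell)\leq k/\ell$. Thus
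$0\leq N(g(T)-g(S))\leq k\ell$. Finally, $g(S)=F(S)/(4m^2(1+r)^2)$. These three
relations give \eqref{eq:transfer}, with error at most
$16m^2\cdot4k\ell/N=64k/m$.

The walk dies at a vertex with probability equal to the margin divided by the
diagonal entry. Let $c$ be a cluster vertex. In every other row, the entry in
column $c$ has modulus at most $1/\ell$ times the margin. The walk dies only
once, so it reaches $c$ from another vertex with probability at most $1/\ell$.

Now let $i\in[m]$. Each visit to $[m]$ is fatal with probability at least
$\theta/4$, so the expected number of such visits is at most $4/\theta$. A walk
that moves from the cluster to $[m]$ arrives at a uniformly distributed vertex.
From any position, the next vertex of $[m]$ to be visited is therefore $i$ with
probability at most $1/d+\theta/(2m)+1/m\leq2/d$. The probability of reaching $i$
from another vertex is at most $(1+4/\theta)(2/d)\leq10/(\theta d)$.
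\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For rank-one weights, take $M=Q$. Choose $r\leq\rho_0$ and $\xi>0$ so that
\[
  \frac{1+28\xi}{1+r-2\xi}<\frac1{1+\rho_0}+\eps.
\]
This matrix has $\rho=r$. Its walk makes $1/(1-r)$ visits in expectation and
moves to any given vertex with probability at most $1/d$. Hence
$\eta\leq1/(d(1-r))\leq\eta_0$ for a large constant $d$. By
Lemma~\ref{lem:gap}, an algorithm with ratio $1/(1+\rho_0)+\eps$ distinguishes
the two cases of Hypothesis~\ref{hyp:sse}.

For $W=I$, choose $r$ and $\xi$ so that $(1+29\xi)/(1+r-2\xi)<1/2+\eps$, and take
\[
  d\geq\max\{1/\theta,\;64/\xi,\;10/(\theta\eta_0)\}.
\]
The matrix \eqref{eq:hard} has polynomial size and satisfies $\eta\leq\eta_0$. By
Lemma~\ref{lem:gap} and \eqref{eq:transfer}, its rescaled optimal gain is at
least $(1+r-2\xi)k$ in the Yes case and at most $(1+29\xi)k$ in the No case.
Finally, multiply $M$ by $2N/\theta$. This changes neither $\eta$ nor any ratio
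of gains, and it makes every margin larger than one. Then $L=M-I$ is strictly
SDD.
\end{proof}

\section{Arbitrary SDD matrices}
\label{sec:general}

The ratio in Theorem~\ref{thm:main}(a) deteriorates when $\eta$ is close to one.
To cover this case, we build a design one vector at a time while gradually
changing the objective. For $Z\succeq0$ and $s>1$, define
\[
  R_s=(M+Z/s)^{-1},\qquad
  \Phi_s(Z)=(s-1)\tr\bigl(W(K-R_s)\bigr),\qquad
  \mu_s(Z)=\max_{b\in\mathcal B}\frac{b^{\T}R_sWR_sb}{b^{\T}(M+Z)^{-1}b}.
\]
If $\lambda_j$ are the eigenvalues of $K^{1/2}ZK^{1/2}$, then $\Phi_s(Z)$ is a
nonnegative combination of the functions $(s-1)\lambda_j/(s+\lambda_j)$. It is
therefore nondecreasing and concave in $s$.

\begin{lemma}
\label{lem:progress}
If $Z$ is SDD and $s>1$, then $\OPT_k\leq k\mu_s(Z)+\partial_s\Phi_s(Z)$.
\end{lemma}

\begin{proof}
Let $S$ be optimal and put $Y=\Sc(M+Z,S)$. By Lemma~\ref{lem:foster}, it
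suffices to prove
\[
  \G_W(S)\leq\tr(R_sWR_sY)+\partial_s\Phi_s(Z).
\]
For this fixed $S$, both sides are linear in $W$, so we may take $W=ww^{\T}$. Set
$f=Kw$ and $g=R_sw$. Then $M(f-g)=Zg/s$, and differentiation gives
\[
  \partial_s\Phi_s(Z)=w^{\T}(f-g)-\frac{s-1}{s^2}g^{\T}Zg
  =\frac{g^{\T}(ZKZ+Z)g}{s^2}.
\]
Let $h$ minimise $h^{\T}(M+Z)h$ subject to $h_S=g_S$; the minimum is $g^{\T}Yg$.
The vector $x=f-g+h$ agrees with $f$ on $S$. By \eqref{eq:variational},
\[
  \G_W(S)\leq x^{\T}Mx
  =\frac{g^{\T}ZKZg}{s^2}+\frac2sg^{\T}Zh-h^{\T}Zh+g^{\T}Yg.
\]
Since $Z\succeq0$, the two middle terms sum to at most $g^{\T}Zg/s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $c=0.432$ and $\delta=c/(2000k)$. Start from $Z=0$ and $s=2-c$, and repeat
the following step $2000k$ times. Increase $s$ by $\delta$, choose
$b\in\mathcal B$ attaining $\mu_s(Z)$, and update
\[
  Z\longleftarrow Z+\frac{t\,bb^{\T}}{b^{\T}(M+Z)^{-1}b},\qquad
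  t=\frac{\delta ks}{s-1}<0.0007.
\]
The matrix $Z$ remains SDD, and the process ends at $s=2$.

We first bound the value. By concavity, increasing $s$ raises the potential by
at least $\delta\,\partial_s\Phi_s(Z)$, with the derivative taken at the new
$s$. Since $R_s\preceq s(M+Z)^{-1}$, the Sherman--Morrison formula shows that the
update of $Z$ raises it by at least
\[
  \frac{s-1}{s}\cdot\frac{t\,\mu_s(Z)}{1+t}=\frac{\delta k\,\mu_s(Z)}{1+t}.
\]
By Lemma~\ref{lem:progress}, each step adds at least $\delta\,\OPT_k/1.0007$.
Thus the final matrix has $\Phi_2(Z)\geq0.4316\,\OPT_k$.

Each step multiplies $\det(M+Z)$ by $1+t$. Since $s/(s-1)$ is decreasing,
\[
  \log\det(I+KZ)\leq k\int_{2-c}^2\frac{s}{s-1}\,ds
  =k\bigl(c-\log(1-c)\bigr)<0.998k.
\]
Now halve every weight. The resulting design has matrix $Z/2$ and value
$\Phi_2(Z)$. Its cost is at most
\[
  \tr\bigl(Z(M+Z/2)^{-1}\bigr)
  =\sum_j\frac{2\lambda_j}{2+\lambda_j}
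  \leq\sum_j\log(1+\lambda_j)<0.998k.
\]

To control bit lengths, round each new coefficient of $bb^{\T}$ down to five
significant decimal digits. The exponents stay polynomially bounded because
$M\preceq M+Z\preceq e^kM$. The cost bound is unaffected, and each guaranteed
increment shrinks by a factor no smaller than $1-10^{-4}$. The value is still at
least $0.431\,\OPT_k$. Apply Theorem~\ref{thm:rounding} with $\eps=0.001$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Under SSEH, the signed triangle of \cite{Colbrook} leads to a computational
obstruction. The matrices \eqref{eq:hard} are hard to approximate beyond $1/2$.
If their positive off-diagonal entries are negated, greedy selection has ratio
$1-1/e$. For $\eta\leq1/2$, the loss stops at a factor of two, which is also the
price of selecting both coordinates of a two-sparse vector. All of these
statements concern the gain; they do not bound the ratio of residual errors.

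We have not determined the threshold on the whole SDD class, and the relaxation
of Section~\ref{sec:relaxation} cannot do so as it stands. Let $M$ be a direct
sum of many copies of
$\left[\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right]$, and let $W$
project onto the first coordinate of each copy. Then $\eta=\rho$ and
$\OPT_k=k/(1-\rho^2)$. Spread $p$ evenly over these coordinates and take
$u_{ij}=q_iq_j$ for $i\neq j$. As the number of copies grows, $V(U)$ tends to
$\tau k/(1-\rho^2)^2$. No rounding can recover this value once
$\tau>1-\rho\eta$.

Two questions remain. Can a stronger relaxation attain $1/2-\eps$ for every SDD
matrix? And can the ratio $1-1/e$ be excluded assuming only
$\mathrm{P}\neq\mathrm{NP}$?

\end{document}
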